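\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ba}{\tilde\beta^{\alpha}}
\newcommand{\bo}{\tilde\beta^{\circ}}
\newcommand{\sa}{s^{\alpha}}
\newcommand{\so}{s^{\circ}}
\newcommand{\pa}{\tilde\phi_{\alpha}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of Saddle-to-Saddle Dynamics\\ in Diagonal Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
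\maketitle

\begin{abstract}
Pesme and Flammarion proved that, as the initialisation vanishes, suitably accelerated gradient flow on a $2$-layer diagonal linear network converges to a piecewise constant process computed by a finite algorithm. We give a short and self-contained proof of their theorem, with the same assumption and the same mode of convergence. The flow is compared directly with the output of the algorithm through one Lyapunov function, whose derivative is bounded by two convexity inequalities and the decrease of the loss. The argument needs no a priori bound on the trajectory, no extraction of subsequences, no analysis of the jumps and no theory of subgradient flows. It also gives a rate: away from the jump times, the error is $O(1/\sqrt{\ln(1/\alpha)})$ at initialisation scale $\alpha$.
\end{abstract}

\section{Introduction}

Neural networks trained from small weights often learn in stages. The loss stays almost flat while the weights sit near a saddle point, and then drops quickly as they travel to the next one. Diagonal linear networks are among the few models for which this \emph{saddle-to-saddle} behaviour can be described exactly.

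The end point of training was understood first: for small initialisation it is close to the solution of least $\ell_1$-norm \cite{woodworth}. Berthier \cite{berthier23} then described the successive stages for a class of underparametrised problems. Pesme and Flammarion \cite{pf} treated all data in general position, and identified every saddle and every jump time.

The limit is discontinuous, and the existing arguments use substantial tools to reach it. The proof in \cite{pf} slows the jumps down by an arc-length parametrisation, controls their length by a theorem of Kurdyka \cite{kurdyka}, and identifies the subsequential limits one jump at a time. The more recent approach of Berthier and Pillaud-Vivien \cite{bpv} relies on the stability of subgradient flows under Mosco convergence. We show that elementary calculus is enough.

\subsection{Informal statement of the result}

\begin{thm}[Informal]
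Between two consecutive jump times of Algorithm~\ref{alg}, the accelerated gradient flow started at scale $\alpha$ stays within $O(1/\sqrt{\ln(1/\alpha)})$ of the saddle that the algorithm predicts.
\end{thm}

The convergence is the main theorem of \cite{pf}. Our contribution is its proof, together with the rate that the proof produces. The starting point is that the algorithm already supplies a candidate limit, so that \textbf{we only have to estimate the distance to a known process}. Section~\ref{sec:setup} sets up the flow and Section~\ref{sec:limit} the candidate. Section~\ref{sec:main} states the theorem and explains the argument, which Section~\ref{sec:discussion} compares with earlier ones. The appendix contains complete proofs, none of which relies on a cited result.

\section{Setup and mirror structure}\label{sec:setup}

\subsection{Setup}

\paragraph{Linear regression.}
Let $X\in\R^{n\times d}$ have columns $\tilde x_1,\dots,\tilde x_d$, let $y\in\R^n$, and set
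\[
L(\beta)=\frac1{2n}\|X\beta-y\|^2,\qquad H=\frac1nX^\top X .
\]
Here $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $\beta[i]$ denotes the $i$-th coordinate of $\beta$. The integers $n$ and $d$ are arbitrary. Our only assumption is that of \cite{pf}.

\begin{assump}[General position]\label{ass}
Let $J\subset\{1,\dots,d\}$ have at most $\min(n,d)$ elements, let $\sigma_j\in\{-1,1\}$ for $j\in J$, and let $i\notin J$. Then neither $\tilde x_i$ nor $-\tilde x_i$ is an affine combination of $(\sigma_j\tilde x_j)_{j\in J}$.
\end{assump}

\paragraph{Network and accelerated flow.}
The network has weights $w=(u,v)\in\R^{2d}$ and loss $F(w)=L(u\odot v)$, where $\odot$ is the coordinate-wise product. For $\alpha\in(0,1)$ it is trained by
\begin{equation}\label{eq:flow}
\dot w_t=-\nabla F(w_t),\qquad u_0=\sqrt2\,\alpha\mathbf 1,\qquad v_0=\mathbf 0 .
\end{equation}
The predictor is $\beta^\alpha_t=u_t\odot v_t$, and we study the accelerated iterates $\ba_t=\beta^\alpha_{\ln(1/\alpha)\,t}$.

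\subsection{The mirror flow}

Write $\ell=2\ln(1/\alpha)$. The dual variable and the rescaled hyperbolic entropy \cite{ghai} are
\[
\sa_t=-\int_0^t\nabla L(\ba_r)\,\dd r,
\qquad
\pa(\beta)=\frac1\ell\sum_{i=1}^d\int_0^{\beta[i]}\arcsinh\Big(\frac b{\alpha^2}\Big)\dd b .
\]
The function $\pa$ is smooth and convex. It is well known that $\ba$ is a mirror flow for this potential, and that the potential is close to the $\ell_1$-norm \cite{woodworth,azulay}. We use these facts in the following form, checked in Appendix~\ref{app:flow}.

\begin{prop}\label{prop:flow}
The flow \eqref{eq:flow} exists for all $t\ge0$ and $L(\ba_t)$ is non-increasing in $t$. Moreover,
\begin{equation}\label{eq:mirror}
\ba_t=\alpha^2\sinh(\ell\,\sa_t)\quad\text{coordinate-wise, that is,}\quad \sa_t=\nabla\pa(\ba_t),
\end{equation}
and for every $\beta\in\R^d$,
\begin{equation}\label{eq:close}
-\frac d{2\ell}\ \le\ \pa(\beta)-\|\beta\|_1\ \le\ \frac{\|\beta\|^2}\ell .
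\end{equation}
\end{prop}

\section{The limiting process and the saddle-to-saddle algorithm}\label{sec:limit}

In view of \eqref{eq:mirror} and \eqref{eq:close}, the limiting dual variable should be a subgradient of the $\ell_1$-norm at the limiting predictor. For $s\in[-1,1]^d$, the predictors compatible with $s$ form the closed convex cone
\begin{align*}
\mathcal C(s)&=\{\beta:\ s\in\partial\|\beta\|_1\}=\{\beta:\ \langle s,\beta\rangle=\|\beta\|_1\}\\
&=\{\beta:\ \beta[i]=0\text{ if }|s[i]|<1,\ \ s[i]\beta[i]\ge0\text{ if }|s[i]|=1\}.
\end{align*}
Algorithm~1 of \cite{pf}, which coincides with the adaptive inverse scale space method of \cite{burger}, moves $s$ along a straight line until a moving coordinate reaches $\pm1$, and then minimises the loss over the new cone.

\begin{algo}[Saddles and jump times]\label{alg}
Start from $(t_0,\beta_0,s_0)=(0,\mathbf 0,\mathbf 0)$. For $k=0,1,\dots$, put $g_k=\nabla L(\beta_k)$. If $g_k=\mathbf 0$, stop and set $p=k$ and $t_{p+1}=+\infty$. Otherwise set
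\begin{gather*}
\Delta_k=\inf\big\{\delta>0:\ |s_k[i]-\delta g_k[i]|=1\text{ for some $i$ with }g_k[i]\ne0\big\},\\
t_{k+1}=t_k+\Delta_k,\qquad s_{k+1}=s_k-\Delta_kg_k,\qquad
\beta_{k+1}=\argmin_{\beta\in\mathcal C(s_{k+1})}L(\beta).
\end{gather*}
\end{algo}

The limiting process and its dual variable are given, for $0\le k\le p$ and $t\in[t_k,t_{k+1})$, by
\begin{equation}\label{eq:limit}
\bo_t=\beta_k,\qquad \so_t=-\int_0^t\nabla L(\bo_r)\,\dd r=s_k-(t-t_k)g_k .
\end{equation}
The next proposition concerns the algorithm alone. It is known from \cite{pf}, and we prove it again in Appendix~\ref{app:algo}.

\begin{prop}\label{prop:algo}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} is well defined and stops after finitely many loops, with $0=t_0<\dots<t_p<\infty$. Its last output $\beta_p$ is the unique minimiser of $L$ of least $\ell_1$-norm, denoted $\beta^\star_{\ell_1}$. For $0\le k\le p$:
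\begin{enumerate}
\item[(a)] $\so_t\in\partial\|\beta_k\|_1$ for all $t\in[t_k,t_{k+1})$;
\item[(b)] the columns $\tilde x_i$ with $|s_k[i]|=1$ are linearly independent.
\end{enumerate}
\end{prop}

\section{Convergence of the iterates to the limiting process}\label{sec:main}

The following statement is Theorem~2 of \cite{pf}, with a rate added.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, let $(\beta_0=\mathbf 0,\dots,\beta_p=\beta^\star_{\ell_1})$ and $(t_0=0,\dots,t_p)$ be given by Algorithm~\ref{alg}, and let $\bo$ be the process \eqref{eq:limit}. As $\alpha\to0$, the iterates $\ba$ converge to $\bo$ uniformly on every compact set $K\subset\R_{\ge0}\setminus\{t_1,\dots,t_p\}$. More precisely, there are $C>0$ and $\alpha_0\in(0,1)$, depending only on $X$, $y$ and $K$, such that
\[
\sup_{t\in K}\|\ba_t-\bo_t\|\le\frac C{\sqrt{\ln(1/\alpha)}}\qquad\text{for all }\alpha\le\alpha_0 .
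\]
\end{thm}

\paragraph{Scope.}
The matrix $H$ may be singular and the minimum of $L$ may be positive. Coordinates may leave the support, and several may enter or leave at the same time. The proof makes no distinction between these cases.

\paragraph{Speed of convergence.}
Obtaining a rate was left open in \cite{pf}. The one above comes out of the proof with no additional step, and we do not claim that it is sharp.

\subsection{Outline of the proof: one Lyapunov function}\label{sec:outline}

Fix $k$. For $t\in[t_k,t_{k+1})$ we measure the error in three ways:
\begin{equation}\label{eq:EDR}
\begin{aligned}
E_t&=\tfrac12\langle m_t,Hm_t\rangle,\quad\text{where }m_t=\textstyle\int_0^t(\ba_r-\bo_r)\,\dd r &&\text{(accumulated error)},\\
D_t&=\pa(\beta_k)-\pa(\ba_t)+\langle\sa_t,\ba_t-\beta_k\rangle &&\text{(Bregman divergence)},\\
R_t&=L(\ba_t)-L(\beta_k) &&\text{(excess loss)}.
\end{aligned}
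\end{equation}
The first two are non-negative. With $\eps=\big(\frac d2+\max_j\|\beta_j\|^2\big)/\ell$, convexity and the decrease of the loss give
\begin{equation}\label{eq:chain}
\dot E_t+D_t\le\eps,\qquad \dot D_t+R_t\le0,\qquad \dot R_t\le0 .
\end{equation}
It follows that the function
\begin{equation}\label{eq:V}
V_t=E_t+(t-t_k)D_t+\tfrac12(t-t_k)^2R_t
\end{equation}
grows at speed at most $\eps$. At a jump time the reference saddle changes, so $D$ and $R$ jump, but their weights restart from zero. \textbf{Only $E$ is carried across the jump, and $E$ is continuous.} This is why the transitions need no analysis. We obtain two explicit estimates.

\begin{prop}\label{prop:energy}
For every $\alpha\in(0,1)$ and $0\le k\le p$,
\begin{align}
\|\sa_t-\so_t\|^2&\le2\|H\|\,\eps t &&\text{for }t\ge0,\label{eq:dual}\\
L(\ba_t)-L(\beta_k)&\le\frac{2\eps t}{(t-t_k)^2} &&\text{for }t\in(t_k,t_{k+1}).\label{eq:loss}
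\end{align}
\end{prop}

Theorem~\ref{thm:main} follows quickly. By \eqref{eq:dual} and \eqref{eq:mirror}, the coordinates of $\ba_t$ for which $|\so_t[i]|<1$ tend to zero. On the remaining coordinates $L$ is strongly convex with minimiser $\beta_k$, so \eqref{eq:loss} forces convergence to $\beta_k$. Appendix~\ref{app:main} gives the details.

\section{Further discussion and conclusion}\label{sec:discussion}

\paragraph{The arc-length proof.}
The proof in \cite{pf} first bounds the iterates, and then their path length, uniformly in $\alpha$. After a change of time it extracts limits by the Arzel\`a--Ascoli and Banach--Alaoglu theorems, derives the equation followed during a jump, shows that finitely many critical points are visited, and identifies them by induction. Decl\`eves, Boursier and Flammarion \cite{dbf} follow this argument for pretrained initialisations. Here all these steps are replaced by \eqref{eq:chain}. The arc-length method also gives information on the curves that join the saddles \cite[Proposition~3]{pf}. That is a separate result, which we do not address.

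\paragraph{The subgradient flow approach.}
The closest work, and the most economical route we know of, is that of Berthier and Pillaud-Vivien \cite{bpv}. They write the dual dynamics as a subgradient flow and apply the existence theory of Br\'ezis \cite{brezis} and the convergence theory of Attouch (see \cite{attouch}). This covers many potentials, including some whose limit is not piecewise constant. Their general theorem \cite[Theorem~3.8]{bpv} gives uniform convergence of the dual variable, convergence of the gradient and of the loss in weighted Lebesgue norms, and a description of the almost-everywhere accumulation points of the predictor. A further argument is needed to pass from there to the locally uniform convergence of Theorem~\ref{thm:main}. Our proof exploits the same dual structure, but a direct computation takes the place of both general theories, and its conclusions are pointwise in time and quantitative.

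\paragraph{Other architectures.}
Zhao et al.\ \cite{zhao} extend the description of the saddles to deep and generalised diagonal networks by following the dynamics phase by phase. They impose non-degeneracy conditions, including that a single coordinate is selected in each loop, which Theorem~\ref{thm:main} does not require.

\paragraph{Origin of the ingredients.}
The bound on $\dot E$ is a perturbed form of the contraction estimate for monotone flows, and the weights in \eqref{eq:V} are those behind the classical regularising estimate for convex gradient flows \cite{brezis}. Apidopoulos et al.\ \cite{amrv} use a Lyapunov function of this kind, centred at a fixed solution, for dual subgradient flows. The last two inequalities of \eqref{eq:chain} are standard for mirror flows, and appear in \cite[Appendix~C]{pf} with a global minimiser in place of $\beta_k$. Time-integrated iterates are central to Berthier's comparison with the Lasso path \cite{berthier25}. What we add is to centre the Lyapunov function at the moving process $(\bo,\so)$, which belongs to a different potential, and to restart its weights at each jump. The change of potential costs only $\eps$. Because the lower bound in \eqref{eq:close} is uniform in $\beta$, this cost involves the saddles but not the size of the iterates.

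\paragraph{Conclusion.}
The saddle-to-saddle theorem reduces to three differential inequalities. Within Proposition~\ref{prop:energy}, the quadratic form of the loss is needed only for the accumulated error $E$. Finding a substitute for $E$ would be a natural first step towards other convex losses.

\newpage
\appendix

\paragraph{Organisation of the appendix.}
\begin{enumerate}
\item Appendix~\ref{app:flow} checks the standard facts about the flow.
\item Appendix~\ref{app:algo} shows that the algorithm is well defined.
\item Appendix~\ref{app:main} contains the convergence proof.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

Along \eqref{eq:flow} we have $\frac{\dd}{\dd t}F(w_t)=-\|\dot w_t\|^2$, so the loss is non-increasing. Since $F\ge0$, the Cauchy--Schwarz inequality gives $\|w_t-w_0\|^2\le tF(w_0)$, which excludes blow-up in finite time.

The flow can be written $\frac{\dd}{\dd t}(u_t\pm v_t)=\mp\nabla L(\beta^\alpha_t)\odot(u_t\pm v_t)$. At time $\ell t/2$ we therefore have $u\pm v=\sqrt2\,\alpha\exp(\pm\ell\,\sa_t/2)$. The identity $4\,u\odot v=(u+v)^2-(u-v)^2$ then gives \eqref{eq:mirror}.

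Finally, for $b>0$,
\[
\ln(2b)\ \le\ \arcsinh(b/\alpha^2)-\ell=\ln\big(b+\sqrt{b^2+\alpha^4}\big)\ \le\ \ln(2b+1)\le2b .
\]
Integrate over $[0,|\beta[i]|]$ and sum over $i$. Since $\pa$ is even in each coordinate and $\int_0^x\ln(2b)\,\dd b\ge\int_0^{1/2}\ln(2b)\,\dd b=-\frac12$ for all $x\ge0$, this gives \eqref{eq:close}. \qed

\section{Proof of Proposition~\ref{prop:algo}}\label{app:algo}

The argument condenses that of \cite[Appendix~D.1]{pf}. Its first step is due to Tibshirani \cite{tibshirani}.

\paragraph{Independence.}
Let $s=X^\top z\in[-1,1]^d$ and $S=\{i:|s[i]|=1\}$. The vectors $a_i=s[i]\tilde x_i$, $i\in S$, satisfy $\langle a_i,z\rangle=1$. Take a maximal linearly independent subfamily $(a_j)_{j\in J}$, so that $|J|\le\min(n,d)$. If some $i\in S$ were outside $J$, we could write $a_i=\sum_{j\in J}c_ja_j$. Pairing with $z$ would give $\sum_jc_j=1$, contradicting Assumption~\ref{ass}. Hence $(\tilde x_i)_{i\in S}$ is linearly independent. In particular $L$ is strongly convex on the vectors supported in $S$, and has exactly one minimiser on $\mathcal C(s)$.

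\paragraph{One loop.}
Suppose that $s_k\in[-1,1]^d\cap\range(X^\top)$ and that $\beta_k$ minimises $L$ on $\mathcal C(s_k)$. This holds for $k=0$, since $\mathcal C(\mathbf 0)=\{\mathbf 0\}$. The previous paragraph gives (b). If $g_k=\mathbf 0$, then (a) is immediate, so let $g_k\ne\mathbf 0$. Varying one coordinate of $\beta_k$ within the cone shows that
\[
g_k[i]=0\ \text{ if }\beta_k[i]\ne0,\qquad s_k[i]\,g_k[i]\ge0\ \text{ if }|s_k[i]|=1 .
\]
Thus, along the ray $\delta\mapsto s_k-\delta g_k$, the coordinates in the support of $\beta_k$ stay fixed, and any moving coordinate that starts at $\pm1$ moves into $(-1,1)$. It follows that $0<\Delta_k<\infty$ and that $s_k-\delta g_k\in\partial\|\beta_k\|_1$ for $0\le\delta\le\Delta_k$, which proves (a). As $g_k\in\range(X^\top)$, we get $s_{k+1}\in[-1,1]^d\cap\range(X^\top)$. So $\beta_{k+1}$ is well defined and the induction continues.

\paragraph{Termination.}
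Taking $\delta=\Delta_k$ above shows that $\beta_k\in\mathcal C(s_{k+1})$. A coordinate $i$ that attains $\Delta_k$ reaches $\pm1$ from inside, so $s_{k+1}[i]\,g_k[i]<0$. Adding a small positive multiple of $s_{k+1}[i]$ to $\beta_k[i]$ therefore lowers the loss without leaving $\mathcal C(s_{k+1})$. Hence $L(\beta_{k+1})<L(\beta_k)$, and no cone occurs twice. There are only $3^d$ cones, so the algorithm stops.

\paragraph{Last output.}
Since $g_p=\mathbf 0$, the vector $\beta_p$ minimises $L$. Any minimiser $\beta$ satisfies $X\beta=X\beta_p$, and $s_p\in\range(X^\top)$, so $\|\beta\|_1\ge\langle s_p,\beta\rangle=\langle s_p,\beta_p\rangle=\|\beta_p\|_1$. Equality forces $\beta\in\mathcal C(s_p)$, and hence $\beta=\beta_p$. \qed

\section{Proof of Proposition~\ref{prop:energy} and Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:energy}}

Recall $m$, $E$, $D$ and $R$ from \eqref{eq:EDR}. Since $\nabla L$ is affine with linear part $H$, we have $Hm_t=\so_t-\sa_t$. Since $\pa$ is convex and $\sa_t=\nabla\pa(\ba_t)$, we have $D_t\ge0$.

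We first check \eqref{eq:chain} for $t\in(t_k,t_{k+1})$. There $\dot E_t=\langle\so_t-\sa_t,\ba_t-\beta_k\rangle$, so Proposition~\ref{prop:algo}(a) and \eqref{eq:close} give
\begin{align*}
\dot E_t+D_t&=\langle\so_t,\ba_t-\beta_k\rangle+\pa(\beta_k)-\pa(\ba_t)\\
&\le\big(\|\ba_t\|_1-\pa(\ba_t)\big)+\big(\pa(\beta_k)-\|\beta_k\|_1\big)\ \le\ \eps .
\end{align*}
In $\dot D_t$, the two terms containing the derivative of $\ba_t$ cancel by \eqref{eq:mirror}. By convexity of $L$,
\[
\dot D_t=\langle\nabla L(\ba_t),\beta_k-\ba_t\rangle\le-R_t .
\]
Finally $\dot R_t\le0$ by Proposition~\ref{prop:flow}.

The function $E$ is continuous on $\R_{\ge0}$, vanishes at $0$, and satisfies $\dot E_t\le\eps$ outside the finitely many times $t_k$. Hence $E_t\le\eps t$ for all $t\ge0$. This proves \eqref{eq:dual}, because $\|Hm_t\|^2\le2\|H\|E_t$.

The function $V$ of \eqref{eq:V} starts from $V_{t_k}=E_{t_k}\le\eps t_k$, and on $(t_k,t_{k+1})$ it satisfies
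\[
\dot V_t=(\dot E_t+D_t)+(t-t_k)(\dot D_t+R_t)+\tfrac12(t-t_k)^2\dot R_t\le\eps .
\]
As $E_t\ge0$ and $D_t\ge0$, we conclude that $\frac12(t-t_k)^2R_t\le V_t\le\eps t$, which is \eqref{eq:loss}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Splitting $K$ into finitely many pieces, we may assume that it is a non-empty compact subset of $(t_k,t_{k+1})$ for some $k\ge1$, or of $[0,t_1)$, in which case we set $k=0$. All $O(\cdot)$ bounds below hold as $\alpha\to0$, uniformly in $t\in K$. Let
\[
I=\{i:\ |s_k[i]|=1\text{ and }g_k[i]=0\}
\]
be the set of coordinates of $\so$ that stay at $\pm1$ throughout $[t_k,t_{k+1})$. Write $\ba_t-\beta_k=a_t+b_t$, with $a_t$ supported in $I$ and $b_t$ supported outside $I$.

\paragraph{Coordinates outside $I$.}
Let $i\notin I$. On $(t_k,t_{k+1})$ the function $t\mapsto\so_t[i]$ is affine, takes values in $[-1,1]$, and is not identically $1$ or $-1$. It therefore takes values in $(-1,1)$, and $\beta_k[i]=0$ by Proposition~\ref{prop:algo}(a). Since also $\so_0=\mathbf 0$, there is $\gamma>0$ such that $|\so_t[i]|\le1-\gamma$ for all $t\in K$ and $i\notin I$. For small $\alpha$, \eqref{eq:dual} gives $|\sa_t[i]|\le1-\gamma/2$ on $K$. Then \eqref{eq:mirror} yields
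\[
|b_t[i]|=|\ba_t[i]|\le\alpha^2e^{\ell(1-\gamma/2)}=\alpha^\gamma .
\]
Thus $\|b_t\|=O(\alpha^\gamma)=O(\eps)$. If $k=0$, then $I$ is empty and we are done.

\paragraph{Coordinates in $I$.}
Let $k\ge1$, so that $t/(t-t_k)^2$ is bounded on $K$. Expand the quadratic $L$ at $\beta_k$. Since $\langle g_k,a_t\rangle=0$, the bound \eqref{eq:loss} gives
\[
\frac1{2n}\|X(a_t+b_t)\|^2=L(\ba_t)-L(\beta_k)-\langle g_k,b_t\rangle
\le\frac{2\eps t}{(t-t_k)^2}+\|g_k\|\,\|b_t\|=O(\eps).
\]
Hence $\|Xa_t\|=O(\sqrt\eps)$. The columns indexed by $I$ are linearly independent by Proposition~\ref{prop:algo}(b), so $\|a_t\|=O(\sqrt\eps)$. Altogether $\|\ba_t-\beta_k\|=O(\sqrt\eps)=O\big(1/\sqrt{\ln(1/\alpha)}\big)$. \qed

\end{document}
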